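# Hamiltonian snippets at the Monte Carlo rate: mixing and a central limit theorem after a small random perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian snippet estimates an expectation by a weighted average along one trajectory. Under Boltzmann's ergodic hypothesis a long snippet would integrate out everything except the energy, but the hypothesis fails already for Gaussian targets. We show that an arbitrarily small perturbation restores it, in the quantitative form that Monte Carlo methods need.

Let $H_0$ be a smooth confining Hamiltonian with $d\ge4$ degrees of freedom, and let $I$ be a compact interval of regular energies with connected level sets. We construct a random Hamiltonian, arbitrarily close to $H_0$ in $C^2$, for which the following holds on each level in $I$. Squared correlations of bounded observables have expectation $O(t^{-\alpha})$ for every $\alpha<d-3$. If $d\ge5$, the flow is almost surely mixing, with absolutely continuous spectrum. If $d\ge6$, the average of a bounded observable over a time $\tau$ almost surely has variance $O(1/\tau)$ and satisfies a central limit theorem.

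The perturbation is drawn once, and the snippet weights correct for it exactly. It depends on both position and velocity, the results concern the exact flow, and the constants depend on $d$ and on the size of the perturbation.

## 1 Overview and motivation: long Hamiltonian snippets

Suppose that expectations are required under a distribution $\mu$ on $\mathsf Z=\mathbb R^{2d}$. We assume it has a positive continuous density, also written $\mu$. For a volume preserving flow $(\psi_t)$ and $\tau>0$, let
$$A_\tau f(z):=\frac1\tau\int_0^\tau f\circ\psi_t(z)\,{\rm d}t .$$
The snippet method of Andrieu, Camara Escudero and Zhang [2] draws a seed $z=(x,v)$ from the mixture of pushforwards $\bar\mu_\tau$, whose density is $A_\tau\mu$. It then returns
$$\check f_\tau(z):=\frac{A_\tau(f\mu)(z)}{A_\tau\mu(z)} .$$
This estimator of $\mu(f)$ is unbiased whatever the flow. In particular we may use the flow of a Hamiltonian $H$ other than $-\log\mu$.

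Since $H$ is conserved, it has the same law under $\bar\mu_\tau$ as under $\mu$, and $\bar\mu_\tau(\check f_\tau\mid H)=\mu(f\mid H)$. Therefore
$${\rm var}_{\bar\mu_\tau}(\check f_\tau)={\rm var}_\mu\big(\mu(f\mid H)\big)+\bar\mu_\tau\Big[\big(\check f_\tau-\mu(f\mid H)\big)^2\Big].\tag{1}$$
The first term concerns a one dimensional distribution. It is observed in [2, Appendix H.3.1] that removing the second term would offer dimension free estimators. It is also noted there that this requires Boltzmann's conjecture, which is false in general.

**Example 1 (Gaussian target).** Let $\mu=\mathcal N(0,{\rm Id})$, $H_0(z)=\|z\|^2/2$ and $f(z)=\cos x_1$. The flow rotates each plane $(x_i,v_i)$, so $\check f_\tau$ converges to a nonconstant function of $x_1^2+v_1^2$. Its variance has a positive limit that does not depend on $d$. On the other hand $\mu(f\mid H_0)=\mu(d^{-1}\sum_i\cos x_i\mid H_0)$ by symmetry, so the first term of (1) is at most $1/d$. When $d$ is large, nearly all the variance is due to the lack of ergodicity.

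Ergodicity alone would make the second term of (1) vanish, but at an unknown rate. To trade the length of snippets against their number, a question raised in [2, Section 4], one needs a rate and preferably a central limit theorem. We show that, for $d\ge6$, both are available on any compact range of regular energies with connected level sets, after a $C^2$-small change of the Hamiltonian. The starting Hamiltonian may be completely integrable.

Section 2 states the results, reduces them to one decorrelation estimate and discusses related work. Section 3 lists some open questions. The perturbation is constructed in Appendix A, and the decorrelation estimate is proved in Appendices B–D.

## 2 Snippets of a randomly perturbed Hamiltonian

### 2.1 Main result

Throughout, $H_0\in C^\infty(\mathsf Z)$ tends to infinity at infinity. The interval $I$ is compact and consists of regular values of $H_0$ whose level sets are nonempty and connected. If $H_0$ is strongly convex, any compact interval above its minimum qualifies.

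For a Hamiltonian $H$ with flow $(\psi_t)$, let $\nu_s$ be the microcanonical probability on $\{H=s\}$. For bounded Borel $f,h\colon\mathsf Z\to\mathbb R$ define
$$\Gamma_s(f,h;t):=\nu_s(f\cdot h\circ\psi_t)-\nu_s(f)\nu_s(h),\qquad V_s(f):=2\int_0^\infty|\Gamma_s(f,f;t)|\,{\rm d}t .$$
The symbol $\mathbb E$ and the words "almost surely" refer to the randomness of $H$.

**Theorem 2.** *Let $d\ge4$ and $\varepsilon_0>0$. There is a random $H\in C^2(\mathsf Z)$, equal to $H_0$ outside a fixed compact set, with $\|H-H_0\|_{C^2}\le\varepsilon_0$, for which every $s\in I$ is a regular value and the following hold.*

1. *For every $\alpha<d-3$ there is $C<\infty$ such that, for all $s\in I$, $t\ge1$ and bounded Borel $f,h$,*
$$\mathbb E\,\Gamma_s(f,h;t)^2\le C\,\|f\|_\infty^2\|h\|_\infty^2\,t^{-\alpha}.$$
2. *Let $d\ge5$ and $s\in I$. Almost surely the flow on $(\{H=s\},\nu_s)$ is mixing, and its spectrum on functions of mean zero is absolutely continuous.*
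3. *Let $d\ge6$, $s\in I$ and let $f$ be bounded and Borel. Then $\mathbb E V_s(f)\le C\|f\|_\infty^2$, with $C$ independent of $s$ and $f$. Almost surely ${\rm var}_{\nu_s}(A_\tau f)\le V_s(f)/\tau$ for all $\tau$, and under $\nu_s$*
$$\sqrt\tau\,\big(A_\tau f-\nu_s(f)\big)\Longrightarrow\mathcal N(0,\varsigma^2),\qquad \varsigma^2=2\int_0^\infty\Gamma_s(f,f;t)\,{\rm d}t\ \ge0 .$$
*For each $s$, a single event of probability one gives $V_s(f)<\infty$ and this convergence for all $f\in C^\infty(\mathsf Z)$.*

Fubini's theorem gives a statement with no randomness in it. When $d\ge6$, every $C^2$ neighbourhood of $H_0$ contains a Hamiltonian whose flow, for almost every $s\in I$, is mixing and satisfies the central limit theorem for every smooth observable.

### 2.2 Snippets and variance reduction

**Corollary 3.** *Let $d\ge6$, let $H$ be as in Theorem 2 and let $f$ be bounded and Borel. There is a random variable $\Lambda$ with $\mathbb E\Lambda<\infty$ such that, for all $\tau>0$,*
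$${\rm var}_{\bar\mu_\tau}(\check f_\tau)\le{\rm var}_\mu\big(\mu(f\mid H)\big)+\frac\Lambda\tau+4\|f\|_\infty^2\,\mu(H\notin I).$$
*Almost surely, for almost every $s\in I$, the law of $\sqrt\tau\,(\check f_\tau-\mu(f\mid H=s))$ under $\bar\mu_\tau(\cdot\mid H=s)$ converges to a centred, possibly degenerate, normal law.*

*Proof.* The levels with $s\in I$ lie in a fixed compact set, on which $\mu$ is bounded above and below. On the level $s$, the conditional law of $\bar\mu_\tau$ has density $A_\tau\mu/\nu_s(\mu)$ with respect to $\nu_s$. With $b:=\mu(f\mid H=s)=\nu_s(f\mu)/\nu_s(\mu)$ we have
$$\check f_\tau-b=\frac{\big(A_\tau(f\mu)-\nu_s(f\mu)\big)-b\,\big(A_\tau\mu-\nu_s(\mu)\big)}{A_\tau\mu}.$$
The conditional mean square of this quantity is at most $C(V_s(f\mu)+V_s(\mu))/\tau$. The law of $H$ has a uniformly bounded density on $I$. So (1) gives the bound, with $\Lambda=C\int_I(V_s(f\mu)+V_s(\mu))\,{\rm d}s$.

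Almost surely the central limit theorem holds for $(f-b')\mu$ for all rational $b'$. By (2) below it extends to $b'=b$. We conclude because $A_\tau\mu\to\nu_s(\mu)$ in $L^2(\nu_s)$. ∎

With $N$ independent seeds the bound is divided by $N$. For the error within the energy surfaces of $I$, the bound therefore depends only on the total integration time $N\tau$.

In Example 1, the first term converges to its value for $H_0$ as $\varepsilon_0\to0$. This is because microcanonical averages on regular levels depend continuously on $H$ in $C^1$. For $d\ge6$ and any $\delta>0$, a large $I$ and a small $\varepsilon_0$ thus give variance at most $1/d+\delta+\Lambda/\tau$.

### 2.3 Justification

Theorem 2 rests on the following estimate, which is proved in Appendix D. Functionals of a trajectory are regarded as functions of its initial point.

**Proposition 4.** *Let $H$ be the Hamiltonian of Appendix A, $d\ge4$ and $\beta<d-1$. There is $C$ such that the following holds for all $s\in I$, $T\ge0$ and $\gamma\ge1$. If $\Phi,\Psi$ are nonrandom complex Borel functionals of the path $(\psi_tz)_{0\le t\le T}$ with $|\Phi|,|\Psi|\le1$, then*
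$$\mathbb E\,\big|\nu_s(\Phi\cdot\Psi\circ\psi_{T+\gamma})-\nu_s(\Phi)\nu_s(\Psi)\big|^2\le C\,(T+\gamma)^2\gamma^{-\beta}.$$

The idea is as follows. The perturbation consists of independent bumps at every dyadic scale $r$. Each displaces a passing orbit by $r$, up to logarithmic factors. As long as an orbit meets no bump of scale $r$ twice, it cannot distinguish these bumps from fresh noise, and fresh noise mixes in a time of about $r^{-2}$.

The difficulty is to show that near returns are rare for an arbitrary $H_0$. In Example 1 all unperturbed orbits are periodic. We prove that a return within distance $r$, at a given crossing of a section, has probability at most about $r^{2d-2}$. The proof is an induction on the length of the loop.

*Proof of Theorem 2.* The construction and its $C^2$ bound are in Appendix A. The first statement is Proposition 4 with $T=0$.

If $d\ge5$ we can take $\alpha>1$. Then almost surely $\Gamma_s(f,f;\cdot)\in L^2(\mathbb R)$ for all $f$ in a countable dense subset of $C_c(\mathsf Z)$. The spectral measure of each $f-\nu_s(f)$ is therefore absolutely continuous. The absolutely continuous subspace is closed, so it contains all functions of mean zero. Mixing follows from the Riemann–Lebesgue lemma.

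Now let $d\ge6$. Taking $\alpha>2$ gives $\mathbb E\int_0^\infty|\Gamma_s(f,h;t)|\,{\rm d}t\le C\|f\|_\infty\|h\|_\infty$. Write $\tilde f=f-\nu_s(f)$ and $S_\tau=\int_0^\tau\tilde f\circ\psi_t\,{\rm d}t$. Expanding the square shows that, for any set of times $E$ of finite measure,
$$\nu_s\Big[\Big(\int_E\tilde f\circ\psi_t\,{\rm d}t\Big)^2\Big]\le V_s(f)\,{\rm Leb}(E),\tag{2}$$
and that $\nu_s(S_\tau^2)/\tau\to\varsigma^2$ when $V_s(f)<\infty$.

For the limit law we use Bernstein's blocks. For large $\tau$, let $k$ be the power of two in $[\tau^{0.51},2\tau^{0.51})$, and set $\gamma=\tau^{0.48}$ and $b=\tau/k-\gamma$. For $\theta\in\mathbb R$ define
$$\phi_j:=\nu_s\Big[\exp\Big({\rm i}\theta\tau^{-1/2}\sum_{l=0}^{j-1}S_b\circ\psi_{l(b+\gamma)}\Big)\Big].$$
The centring $\nu_s(f)$ is random, but it only multiplies $\phi_{2j}-\phi_j^2$ by a number of modulus one. So Proposition 4 applies, with $T+\gamma=j\tau/k$ and $\beta=9/2$. It gives $\mathbb E|\phi_{2j}-\phi_j^2|\le C(j\tau/k)\gamma^{-9/4}$. Summing over $j=1,2,4,\dots,k/2$,
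$$\mathbb E|\phi_k-\phi_1^k|\le\sum_j\frac k{2j}\,\mathbb E|\phi_{2j}-\phi_j^2|\le C\tau^{-0.08}\log\tau .$$
By the Borel–Cantelli lemma, almost surely $\phi_k-\phi_1^k\to0$ along $\tau_n=e^{\sqrt n}$, for every rational $\theta$.

Since $|S_b|\le2\|f\|_\infty b=o(\sqrt\tau)$ and $k\,\nu_s(S_b^2)/\tau\to\varsigma^2$, a Taylor expansion gives $\phi_1^k\to e^{-\theta^2\varsigma^2/2}$. By (2), the laws are tight and the gaps, of total length $k\gamma=o(\tau)$, are negligible. This proves convergence along $(\tau_n)$. As $\tau_{n+1}/\tau_n\to1$, (2) extends it to all $\tau$.

Finally, take a cube whose interior contains all the levels. After a cutoff, a smooth $f$ has an expansion in the real trigonometric system $(e_m)_{m\in\mathbb Z^{2d}}$ of this cube. Its coefficients are bounded by $C_fp_m$, where $p_m=(1+\|m\|)^{-2d-1}$. Almost surely
$$\sum_{m,m'}p_mp_{m'}\int_0^\infty|\Gamma_s(e_m,e_{m'};t)|\,{\rm d}t<\infty,$$
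and the central limit theorem holds for all trigonometric polynomials with rational coefficients. On this event $V_s(f)<\infty$. By dominated convergence there are such polynomials $f_n$ with $V_s(f-f_n)\to0$. Then (2) transfers the limit theorem to $f$. ∎

### 2.4 Links to the literature

Oxtoby and Ulam [16] proved that ergodicity is generic among volume preserving homeomorphisms. For $C^1$ diffeomorphisms, Avila, Crovisier and Wilkinson obtained generic ergodicity under positive entropy, in the volume preserving and symplectic settings [3, 4]. The recent preprint [9] removes the entropy condition for volume preserving diffeomorphisms in every dimension at least two. For $C^2$-generic Hamiltonians, Bessa, Ferreira, Rocha and Varandas [6] proved topological mixing at almost every energy.

These are the closest results known to us. They are statements of Baire category. They give no rate, no mixing in the measure theoretic sense and no limit law.

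In high regularity the situation is reversed. KAM theory gives open sets of nonergodic systems (see Markus and Meyer [13]), so $C^2$ cannot be replaced by $C^\infty$ in Theorem 2. Katok [10] constructed smooth ergodic perturbations of certain degenerate integrable systems. Decay of correlations and central limit theorems are classical under hyperbolicity assumptions [12, 17], which we do not make.

Our proof borrows several ideas. Comparing motion in a frozen random field with a Markov process, up to the first self-intersection, goes back at least to Kesten and Papanicolaou [11]. Elboim and Sly [8] control self-intersections by a multiscale induction for the interchange process in dimension at least five. The heat kernel bound is Nash's argument [15], and the block method is Bernstein's [5]. The choice of disjoint sections follows Bowen and Walters [7]. What we add is the return estimate of Proposition 11, which is uniform over the underlying dynamics, and its use at a scale adapted to each time lag.

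In the Monte Carlo literature, rates for Hamiltonian samplers come from refreshing the velocity; see for example [14]. Deterministic samplers such as [18] assume the ergodic hypothesis instead.

## 3 Discussion

The failure of Boltzmann's conjecture limits the snippets of a given Hamiltonian. For $d\ge6$, the limitation disappears after an arbitrarily small change in $C^2$, and the rate obtained is that of a Markov chain. This is a statement about what snippets can achieve, not an efficient algorithm. We do not control the constants in terms of $d$ or $\varepsilon_0$, and we have not analysed a discretisation.

The perturbation depends on $(x,v)$ jointly. We do not know whether a $C^2$-small change of the potential alone would suffice. A bump of radius $r$ in the potential deflects an orbit by only $O(r^2)$, whereas Proposition 11 uses deflections almost as large as $r$. For the same reason, the proof does not give $H$ a Hölder continuous Hessian. We do not claim that the thresholds on $d$ are optimal.

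## A Construction of the perturbation

Set $D:=2d-2\ge6$ and $Q:=(-4,4)^D$. We write $|\cdot|$ for the maximum norm, $\mathbb J$ for the standard symplectic matrix of $\mathbb R^D$, and $[\![m,n]\!]$ for the integers from $m$ to $n$.

Constants $C,c>0$ never depend on the energy $s$, on the level $\ell$ or on the values of the random parameters. They may depend on the amplitude $\varepsilon$ introduced below, except in A.2.

### A.1 Flow boxes

**Lemma 5.** *There are $a,\tau_0>0$ and finitely many disjoint compact boxes $B_i$, with coordinates $(\mathsf t,e,y)\in[-a,0]\times I_i^+\times\bar Q$, with the following properties.*

1. *In $B_i$ we have $H_0=e$. For some $\kappa_i>0$, Hamilton's equations for any $H$ read $\dot{\mathsf t}=\partial_eH$, $\dot e=-\partial_{\mathsf t}H$, $\dot y=\kappa_i^{-1}\mathbb J\nabla_yH$.*
2. *There are compact intervals $I_i\subset{\rm int}\,I_i^+$ such that the $H_0$-orbit of every point of $H_0^{-1}(I)$ meets one of the windows $\{\mathsf t=0,\ e\in{\rm int}\,I_i,\ |y|<1/2\}$ at a time in $(-\tau_0,\tau_0)$.*

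*Proof.* Near any regular point there are canonical coordinates in which $H_0$ is the momentum $e$ conjugate to $\mathsf t$. This is the Hamiltonian flow box theorem [1]. Take finitely many such charts $(-a_0,a_0)\times U$, and compact sets $U'\subset U$, such that the sets $(-a_0,a_0)\times U'$ cover $H_0^{-1}(I)$.

We go through the charts in turn and choose in each finitely many faces $\{\mathsf t={\rm const}\}\times\text{interval}\times\text{cube}$. The faces already chosen are compact and transverse to the flow. For $p\in U'$, they therefore meet the segment $[-a_0/2,a_0/2]\times\{p\}$ in finitely many points. Hence there are an interval of heights and a closed rectangle centred at $p$ whose product misses them.

Cover $U'$ by the interiors of finitely many of these rectangles shrunk by a factor $8$. Place the full rectangles at distinct admissible heights. All faces are then disjoint. Thicken them backwards by a small time $a$, translate $\mathsf t$, rescale $y$, and take $\tau_0=2a_0$. ∎

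### A.2 The random Hamiltonian

For a small $\varepsilon>0$ and each *level* $\ell\ge1$ put
$$r_\ell:=2^{-\ell-2},\qquad\sigma_\ell:=\varepsilon\,\ell^{-3}r_\ell .$$
The *cells* of level $\ell$ in a box are the points $\mathsf c\in r_\ell\mathbb Z^D\cap[-3,3]^D$. The *colour* of a cell is the class of $\mathsf c/r_\ell$ modulo $6$. Every cell, of every level and box, carries an independent *parameter* $(\xi,\xi',\xi'')$. Here $\xi$ is uniform on $[-1,1]^D$ and, independently, $(\xi',\xi'')$ is uniform on the disc of radius $2$.

Let $\varphi$ be smooth, supported in $(-3,3)^D$, equal to $1$ on $[-2,2]^D$, and with $\int\varphi=0$. Let $\chi_i$ be smooth, supported in ${\rm int}\,I_i^+$ and equal to $1$ near $I_i$. Define
$$w_{\mathsf c}(s,y):=\sigma_\ell\,\chi_i(s)\,\varphi\Big(\frac{y-\mathsf c}{r_\ell}\Big)\Big[\langle\mathbb J^\top\xi,y-\mathsf c\rangle+\frac{r_\ell}{\kappa_i}\Big(\xi'\sin\frac s{r_\ell}+\xi''\cos\frac s{r_\ell}\Big)\Big].$$
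Let $w_{\ell,j}$ be the sum of the $w_{\mathsf c}$ over the cells of level $\ell$ and colour $j$. These terms have disjoint supports.

Give the pairs $(\ell,j)$, in lexicographic order, consecutive disjoint time slots in $[-3a/4,-a/4]$, of lengths $c\ell^{-2}$. In each slot choose a smooth bump $\beta_{\ell,j}\ge0$ of integral one, with $|\beta_{\ell,j}^{(p)}|\le C\ell^{2+2p}$ for $p\le2$. Set
$$W(\mathsf t,s,y):=\sum_{\ell,j}\beta_{\ell,j}(\mathsf t)\,w_{\ell,j}(s,y).$$
A derivative of one term, of order $p$ in $\mathsf t$ and $q$ in $(s,y)$, is bounded by $C\varepsilon\ell^{2p-1}r_\ell^{2-q}$. For $p+q\le2$ this tends to zero with $\ell$. The slots are disjoint, so $W\in C^2$ and $\|W\|_{C^2}\le C\varepsilon$.

In $B_i$ define $H$ implicitly by
$$e=H-\kappa_iW(\mathsf t,H,y),$$
and let $H=H_0$ outside the boxes. For small $\varepsilon$, the implicit function theorem gives $H\in C^2$ and $\|H-H_0\|_{C^2}\le C\varepsilon$. On $\{H=s\}$, with $t$ denoting physical time, the equations of motion in $B_i$ become
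$$\frac{{\rm d}y}{{\rm d}\mathsf t}=\mathbb J\nabla_yW,\qquad\frac{{\rm d}t}{{\rm d}\mathsf t}=1-\kappa_i\partial_sW .$$

Let $s\in I_i$. An orbit that enters the box at $y$ leaves it at a point $g(y)$, after a time $a+\vartheta(y)$. The map
$$\hat g(y,u):=(g(y),u+\vartheta(y))$$
is the ordered composition of the time one maps $\hat g_{\ell,j}$ of the vector fields $(\mathbb J\nabla_yw_{\ell,j},-\kappa_i\partial_sw_{\ell,j})$. These fields are divergence free, of size at most $C\sigma_\ell$, and have Lipschitz constant at most $C\varepsilon\ell^{-3}$. For small $\varepsilon$ we deduce the following.

- **(P1)** The map obtained by running through any interval of $\mathsf t$ preserves volume, is $2$-Lipschitz with a $2$-Lipschitz inverse, and moves points by at most $C\varepsilon$. During the slots of level $\ell$ points move by at most $r_\ell/4$, and $\sigma_\ell\le r_\ell/4$.
- **(P2)** If $\mathsf c$ has colour $j$ and $|y-\mathsf c|\le3r_\ell/2$, then $\hat g_{\ell,j}^{\pm1}(y,u)=(y,u)\pm\sigma_\ell(\xi,\zeta)$. Here $\zeta=\xi''\sin(s/r_\ell)-\xi'\cos(s/r_\ell)$ is independent of $\xi$ and has density at least $1/4$ on $[-1,1]$.
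- **(P3)** $\int_Q\vartheta=0$. This follows from volume preservation and $\int\varphi=0$.

### A.3 The return map

By compactness of $I$, it is enough to work with $s$ near an arbitrary $s_0\in I$, and with $\varepsilon$ below a threshold depending on $s_0$. Call $B_i$ *active* if $s_0\in{\rm int}\,I_i$. We condition once and for all on the parameters of the other boxes. Let $H^*$ be the Hamiltonian in which only those other boxes are perturbed.

Let $\mathsf Y$ be the disjoint union of the exit faces $Q_i=\{\mathsf t=0,\ e=s,\ y\in Q\}$ of the active boxes. Let $\lambda$ be the normalised flux measure on $\mathsf Y$, which is a constant multiple of Lebesgue measure on each $Q_i$. Put $\rho(y,y')=|y-y'|$ for points of the same face, and $\rho=\infty$ otherwise. Let $K_i$ and $K_i'$ be the cubes $[-1,1]^D$ and $[-2,2]^D$ of $Q_i$, and let $K$ and $K'$ be their unions over $i$.

Write $G$ and $R_0$ for the return map and return time of $H^*$ to $\mathsf Y$. An *$\eta$-chain* is a sequence with $\rho(G(y_k),y_{k+1})\le\eta$ for all $k$.

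**Lemma 6.** *There are $J\in\mathbb N$, $\eta\in(0,1/4)$ and $R_+<\infty$ such that the following holds for $s$ near $s_0$ and small $\varepsilon$. The map $G$ is a $\lambda$-preserving bijection, $a\le R_0\le R_+-a$, and:*

- **(C1)** *every $\eta$-chain $y_0,\dots,y_J$ has $y_k\in K$ for some $k\in[\![1,J]\!]$;*
- **(C2)** *there is a connected graph on the active indices such that, for each edge, suitably oriented as $(i,j)$, there is $E\subset K_i$ with $\lambda(E)\ge c$ from which every $\eta$-chain visits $K_j$ within $J$ steps.*

*Proof.* Let $O_i$ be the open set of points whose $H_0$-orbit meets window $i$ at a time in $(-\tau_0,\tau_0)$. The active $O_i$ cover $H_0^{-1}(s_0)$, hence also the nearby levels. So every $H_0$-orbit on these levels crosses an active window at some time in $(a,2\tau_0+a)$.

Since $H_0^{-1}(s_0)$ is connected, the intersection graph of the sets $O_i\cap H_0^{-1}(s_0)$ is connected. For each edge, some orbit runs from one window to the other in a time in $[a,2\tau_0]$. So do all nearby orbits starting in the first window, including those at nearby energies. This provides the sets $E$.

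A chain defines a path that follows the flow of $H^*$ and makes jumps of size $O(\eta)$, at least $a$ time units apart. As $\varepsilon,\eta\to0$, such paths approach $H_0$-orbits uniformly on bounded time intervals. Suppose the $H_0$-orbit crosses window $i$ at time $t^*$. At time $t^*-a/2$ the path is then inside $B_i$, with $|y|<3/4$. It continues to the exit face and lands in $K_i$.

This gives (C1) and (C2) with $J=\lceil2\tau_0/a\rceil+3$. Applied to paths without jumps, forwards and backwards in time, it also bounds the return times. Hence $G$ is a bijection, and it preserves the flux. ∎

Reduce $\varepsilon$ so that all maps in (P1) move points by at most $\min(\eta,a)/2$. The return map and return time of $H$ are
$$F=g\circ G,\qquad R=R_0+\vartheta\circ G\in[a/2,R_+].$$
The flow on $\{H=s\}$ is the suspension of $F$ with roof $R$. In this representation
$$\nu_s=\bar R^{-1}\,\mathbf 1\{0\le u<R(y)\}\,\lambda({\rm d}y)\,{\rm d}u .\tag{3}$$
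By (P3), $\bar R=\lambda(R_0)$ does not depend on the parameters of the active boxes. A *step* is the piece of trajectory between two successive visits to $\mathsf Y$.

## B Dynamics with one level refreshed

In this appendix we fix a level $\ell$, freeze the parameters of all other levels, and write $r=r_\ell$ and $\sigma=\sigma_\ell$. Variances and expectations refer to the parameters of level $\ell$.

The *refreshed dynamics* uses a new independent copy of these parameters at every step. Its visits to $\mathsf Y$ form a Markov chain. The kernel $P$ of this chain preserves $\lambda$, and its paths are $\eta$-chains.

**Lemma 7.** *In any active box the following hold. The first two statements also hold with $g^{-1}$ in place of $g$.*

1. *If $|y|\le5/2$, then $g(y)$ has a density bounded by $(2\sigma)^{-D}$.*
2. *For $L\in[\sigma,1]$ and $h\in L^2(Q)$,*
$$\int_{[-2,2]^D}h^2\le CL^{-D}\|h\|_{L^1(Q)}^2+C(L/\sigma)^2\int_Q{\rm var}\,h(g(y))\,{\rm d}y .$$
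3. *Fix $u_1\ge u_0+1$, and let $\Omega=[-2,2]^D\times[u_0,u_1]$ and $\Omega^+=Q\times[u_0-1,u_1+1]$. For bounded $h$ with mean $h_\Omega$ on $\Omega$, and with $C$ depending also on $u_1-u_0$,*
$$\int_\Omega(h-h_\Omega)^2\le C\sigma^{-2}\int_{\Omega^+}{\rm var}\,h(\hat g(p))\,{\rm d}p .$$

*Proof.* For each colour $j$ write $\hat g=g_j^+\circ\hat g_{\ell,j}\circ g_j^-$. The outer factors do not involve the parameters of level $\ell$ and colour $j$.

For the first statement, let $\mathsf c$ be the cell nearest to the position of the point at the start of level $\ell$. This cell is determined by the frozen parameters. When its colour is reached, the point is within $3r/4$ of $\mathsf c$. By (P2) it is then translated by $\sigma\xi$. The later maps preserve volume and do not involve $\xi$, which proves the bound.

Next we show that
$$\int_{\Omega^+}{\rm var}\,h(\hat g(p))\,{\rm d}p\ge c\,\sigma^{-D-1}\iint_{\Omega\times\Omega}\mathbf 1\{|p-p'|\le\sigma/2\}\,(h(p)-h(p'))^2\,{\rm d}p\,{\rm d}p'.\tag{4}$$
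Conditioning on all colours other than $j$ can only lower the mean variance. Change variables by $g_j^-$, and use (P2) together with ${\rm var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$. The left side of (4) is then at least
$$c\,\sigma^{-2D-2}\,\mathbb E\iiint\big(h(g_j^+w)-h(g_j^+w')\big)^2\,{\rm d}x\,{\rm d}w\,{\rm d}w' .$$
Here $x\in g_j^-(\Omega^+)$ has its $y$-component within $3r/2$ of a cell of colour $j$, and $|w-x|,|w'-x|\le\sigma$.

Suppose that $g_j^+w\in\Omega$, that the $y$-component of $w$ is within $r$ of a cell of colour $j$, and that $|w-w'|\le\sigma$. Then the admissible $x$ fill a volume of at least $\sigma^{D+1}$.

Now take $p,p'\in\Omega$ with $|p-p'|\le\sigma/2$. Let $j$ be the colour of the cell nearest to the preimage of $p$ under the levels above $\ell$. By (P1), the points $w=(g_j^+)^{-1}p$ and $w'=(g_j^+)^{-1}p'$ satisfy the three conditions. Summing over the $6^D$ colours and changing variables gives (4).

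Let $\Delta\subset\mathbb R^n$ be a box with sides at least $\sigma$ and comparable to $L$. Cut it into sub-boxes with sides between $\sigma/5$ and $\sigma/4$. Points in the same or adjacent sub-boxes are within $\sigma/2$ of each other. The variance decomposition and the Poincaré inequality of the grid graph give
$$\int_\Delta(h-h_\Delta)^2\le C(L/\sigma)^2\sigma^{-n}\iint_{\Delta\times\Delta}\mathbf 1\{|p-p'|\le\sigma/2\}\,(h(p)-h(p'))^2\,{\rm d}p\,{\rm d}p'.\tag{5}$$
The third statement follows from (4) and (5).

For $h$ independent of $u$, (4) reduces to its analogue in dimension $D$. Partition $[-2,2]^D$ into cubes of side between $L$ and $2L$. On each cube apply (5) and the identity $\int_\Delta h^2=\int_\Delta(h-h_\Delta)^2+|\Delta|^{-1}(\int_\Delta h)^2$. This gives the second statement. For $g^{-1}$ the factors are reversed and the proof is the same. ∎

**Lemma 8 (heat kernel).** *For $b\ge2J$,*
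$$\|P^b\|_{L^1(\lambda)\to L^\infty(\lambda)}\le C\big(1+(\sigma^2b)^{-D/2}\big).$$

*Proof.* Every path visits $K'$ within $J$ steps. By Lemma 7(1), the law of a step that ends in $K'$ is at most $C\sigma^{-D}\lambda$. Since $\lambda P=\lambda$, we get $\|P^J\|_{1\to\infty}\le C\sigma^{-D}$.

Let $(Y_k)$ be the stationary chain and $h_k=P^kh$. The sequence $M_k=h_{J-k}(Y_k)$ is a martingale, and
$$\mathcal D:=\|h\|_2^2-\|P^Jh\|_2^2=\mathbb E(M_J-M_0)^2=\sum_{k=0}^{J-1}\int{\rm var}\,h_k(g(y))\,\lambda({\rm d}y).$$
Since $K'$ is visited,
$$\|h\|_2^2\le\sum_{k=1}^J\mathbb E[M_J^2;\,Y_k\in K']\le2J\mathcal D+2\sum_{k=0}^{J-1}\int_{K'}h_k^2\,{\rm d}\lambda .$$
By Lemma 7(2), for $L\in[\sigma,1]$,
$$\|h\|_2^2\le C_1L^{-D}\|h\|_1^2+C_1(L/\sigma)^2\big(\|h\|_2^2-\|P^Jh\|_2^2\big).$$

Take $\|h\|_1\le1$ and $a_n=\|P^{nJ}h\|_2^2$, so that $a_1\le C\sigma^{-D}$. As long as $a_n>2C_1L^{-D}$, we have $a_{n+1}\le(1-\sigma^2/(2C_1L^2))a_n$. Using $L=\sigma,2\sigma,4\sigma,\dots$ in turn gives $a_n\le C(1+(\sigma^2n)^{-D/2})$. This bounds $\|P^{nJ}\|_{1\to2}^2$.

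The adjoint $P^*$ is conjugate by $G$ to the kernel of $g^{-1}\circ G^{-1}$. If $w_0,\dots,w_J$ is a path of this kernel, then $y_k=G^{-1}(w_{J-k})$ is an $\eta$-chain. So $y_k\in K$ for some $k\in[\![1,J]\!]$, and then $w_{J-k+1}\in K'$. The argument above therefore applies to $P^*$, and it bounds $\|P^{nJ}\|_{2\to\infty}$. Composing the two bounds proves the lemma. ∎

In continuous time, the refreshed dynamics is a Markov process $X_t$. Its state consists of the last point $y$ visited in $\mathsf Y$, the current parameters, and the time $u<R$ elapsed since that visit. The position in $\mathsf Z$ is a function of this state. The stationary law is (3), integrated over the parameters. Let $(\mathcal P_t)$ be the semigroup.

**Lemma 9 (spectral gap).** *For $w$ of mean zero, $\|\mathcal P_tw\|_2\le Ce^{-c\sigma^2t}\|w\|_2$.*

*Proof.* Put $u_0=R_++1$, $u_1=u_0+(J+2)R_+$ and $t_0=u_1+R_++1$. It suffices to prove, for bounded $w$, that
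$${\rm var}(w)\le C\sigma^{-2}\mathcal D,\qquad\mathcal D:=\|w\|_2^2-\|\mathcal P_{t_0}w\|_2^2 .$$

Start $X$ in stationarity. Let $(Y_k,U_k)_{k\ge1}$ be the places and times of its visits to $\mathsf Y$ after time $0$. They have intensity $\bar R^{-1}\lambda({\rm d}y)\,{\rm d}u$, and a bounded number of them occur before $t_0$.

Let $M_k$ be the conditional expectation of $w(X_{t_0})$ given everything drawn before the $k$-th visit. This is a martingale with $\sum_k\mathbb E(M_{k+1}-M_k)^2=\mathcal D$. On $\{U_k\le t_0\}$ we have $M_k=h(Y_k,U_k)$ for a fixed bounded function $h$. Keeping only the increments with $U_k\le t_0-R_+$,
$$\bar R\,\mathcal D\ge\int_0^{t_0-R_+}\!\!\int{\rm var}\,h\big(F(y),u+R(y)\big)\,\lambda({\rm d}y)\,{\rm d}u\ge\int_{u_0-1}^{u_1+1}\!\!\int{\rm var}\,h(\hat g(y,u))\,\lambda({\rm d}y)\,{\rm d}u .$$
The second inequality uses the change of variables $(y,u)\mapsto(G(y),u+R_0(y))$. By Lemma 7(3), there are constants $h_i$ with
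$$\int_{K_i'\times[u_0,u_1]}(h-h_i)^2\le C\sigma^{-2}\mathcal D .$$

Let $\mathcal V_i$ be the event that $K_i$ is visited during $[u_0,u_1]$. Since $\mathbb E(w(X_{t_0})-M_k)^2\le\mathcal D$ for each $k$, we obtain
$$\mathbb E\big[(w(X_{t_0})-h_i)^2;\,\mathcal V_i\big]\le C\sigma^{-2}\mathcal D .\tag{6}$$
For an edge $(i,j)$ of (C2), a visit to $E$ during $[u_0,u_0+a/4]$ has probability $a\lambda(E)/(4\bar R)\ge c$. Such a visit implies $\mathcal V_i\cap\mathcal V_j$. So (6) gives $(h_i-h_j)^2\le C\sigma^{-2}\mathcal D$. The graph is connected, and by (C1) the events $\mathcal V_i$ cover the probability space. Summing (6) over $i$ gives the claim. ∎

We now compare the true dynamics with dynamics in which some steps are refreshed. Consider finitely many orbits of $F$, with given initial points, each followed for a given number of steps. A set $B$ of these steps is *$\ell$-isolated* if the endpoint of each step in $B$ is at distance at least $16r_\ell$ from the endpoints of all the other steps.

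Let $\tilde{\mathbb P}$ be the law of the system in which each step in $B$ uses its own independent copy of the parameters of level $\ell$. The other steps use the original parameters.

**Lemma 10 (resampling).** *For any event $\mathcal E$ concerning the steps,*
$$\mathbb P(\mathcal E,\ B\text{ is }\ell\text{-isolated})\le\tilde{\mathbb P}(\mathcal E).$$
*Consequently $|\mathbb P(\mathcal E)-\tilde{\mathbb P}(\mathcal E)|\le\mathbb P(B\text{ is not }\ell\text{-isolated})$.*

*Proof.* For a step, let $p$ be its $y$-coordinate at the start of level $\ell$ in the active box it crosses. The point $p$ depends only on the starting point of the step and on the frozen parameters. Say that the step *reads* the cells of level $\ell$ of that box with $|\mathsf c-p|<4r$. By (P1), no other parameter of level $\ell$ affects the step.

Also by (P1), two steps in the same box whose endpoints are $16r$ apart have their points $p$ at least $8r$ apart. They therefore read disjoint sets of cells.

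Prescribe the set of cells read by every step, in such a way that the set of each step in $B$ is disjoint from all the others. Form a new parameter vector as follows. On the set prescribed for a step in $B$, use the copy belonging to that step. Elsewhere use the original parameters. The new vector has the original law.

By induction along each orbit, the true system driven by the new vector reads the prescribed sets if and only if the modified system does. When they do, their steps coincide. Summing over the finitely many prescriptions gives the first claim. The second follows by applying the first to $\mathcal E$ and to its complement. ∎

## C Near returns

Now all parameters of the active boxes are random. Let $Y_0\sim\lambda$ be independent of them, let $Y_k=F^k(Y_0)$, and define
$$q(m,r):=\mathbb P\big(\rho(Y_0,Y_m)\le r\big).$$

**Proposition 11.** *For every $\delta>0$ there is $C_\delta$ such that $q(m,r)\le C_\delta\,(m/r)^\delta\,r^D$ for all $m\ge1$ and $r\in(0,1]$.*

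*Proof.* Let $A(m,L)$ be the maximum of $1$ and the supremum of $q(m',r)/r^D$ over $1\le m'\le m$ and $r\ge r_L$. This quantity is nondecreasing in both arguments.

Fix $m$ and $r\ge r_L$, and let $\mathcal R=\{\rho(Y_0,Y_m)\le r\}$. We may assume $r\le\eta/2$, since otherwise $q(m,r)\le Cr^D$. Step $k\in[\![1,m]\!]$ is the one that ends at $Y_k$, and isolation refers to these $m$ steps.

*Step 1: a product inequality.* We consider two kinds of event $\mathcal I$.

- The set $B$ is an interval of $b\ge2J$ steps, and $\mathcal I$ says that $B$ is $\ell$-isolated. Put $\Theta=1+(\sigma_\ell^2b)^{-D/2}$.
- The set $B$ is $\{k\}$, and $\mathcal I$ says that $B$ is $\ell$-isolated and $Y_k\in K'$. Put $\Theta=\sigma_\ell^{-D}$.

Let $i<j$ in $[\![1,m]\!]$ satisfy $\max B\le i$ or $j\le\min B$. We claim that
$$\mathbb P(\mathcal R\cap\mathcal I)\le C\Theta r^D,\qquad\mathbb P\big(\mathcal R\cap\mathcal I,\ \rho(Y_i,Y_j)\le r'\big)\le C\Theta r^D\,q(j-i,4r').\tag{7}$$

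Apply Lemma 10 and condition on all the original parameters. The steps outside $B$ then apply one fixed $\lambda$-preserving bijection $F$. By Lemma 8, the law of $(Y_0,Y_m)$ in the modified system is at most $C\Theta\,\lambda\otimes\lambda$. For the second kind of event the same bound holds on $\{Y_k\in K'\}$, by Lemma 7(1). This gives the first inequality.

Suppose $\max B\le i$. Then $\{\rho(Y_i,Y_j)\le r'\}$ has the form $\{Y_m\in E\}$, where $E$ depends only on the original parameters and $\mathbb E\lambda(E)=q(j-i,r')$. Integrating first over $Y_0$ gives the second inequality.

Suppose instead $j\le\min B$. Before applying Lemma 10, use (P1) to replace the event by the larger event $\{\rho(G(Y_{i-1}),G(Y_{j-1}))\le2r'\}$. This involves no step of $B$. It has the form $\{Y_0\in E\}$, with $\mathbb E\lambda(E)\le q(j-i,4r')$. Integrating first over $Y_m$ completes the proof of (7).

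*Step 2: short loops.* Let $m^-=\min(m-1,\lfloor m/2\rfloor+J)$. On $\mathcal R$ there is $k\in[\![1,m]\!]$ with
$$Y_k\in K',\qquad\max(k-1,m-k)\le m^- .$$
If $m\ge2J$, this follows from (C1) applied from the index $\lfloor m/2\rfloor$. If $m<2J$, then $m^-=m-1$. On $\mathcal R$, the periodic repetition of $Y_0,\dots,Y_{m-1}$ is an $\eta$-chain, so one of these points lies in $K$. If that point is $Y_0$, then $Y_m\in K'$.

Let $\ell\le\infty$ be the least level at which $\{k\}$ is isolated. There are three cases.

- If $\ell=1$, the first part of (7) gives the bound $Cr^D$.
- If $1<\ell\le L$, some $k'\ne k$ has $\rho(Y_k,Y_{k'})<32r_\ell$. The second part of (7) gives the bound $C(r_\ell/\sigma_\ell)^DA(m^-,L)r^D$, which is at most $CL^{3D}A(m^-,L)r^D$.
- If $\ell>L$, some $k'\ne k$ has $\rho(Y_k,Y_{k'})<16r$. For a given pair $(k,k')$ this has probability at most $A(m^-,L)(16r)^D$.

Summing over $k$, $k'$ and $\ell$ gives $A(m,L)\le Cm^2L^{3D+1}A(m^-,L)$, where $A(0,L)=1$. After $O(\log2m)$ iterations we obtain
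$$A(m,L)\le(CmL)^{C\log2m}.\tag{8}$$

*Step 3: long loops.* Fix $n\ge m$, and put $L^*=L+\lceil\log_2n\rceil$. Let $S\ge L^*$ be a large integer, and suppose $m\ge S^p$ for a large constant $p$.

Inside $[m/4,3m/4]$ place $2S+1$ consecutive blocks, each of $b=\lfloor m/(8S)\rfloor\ge2J$ steps. An index in a block differs from any index in $[\![1,m]\!]$ by at most $3m/4$.

Let $\ell_0$ be the least level with $\sigma_{\ell_0}^2b\le1$. Then $\ell_0\le L^*$ and $\sigma_{\ell_0}^2b\ge c$. For a block $B$, let $\ell(B)$ be the least level $\ell\ge\ell_0$ at which $B$ is isolated. Write $A^*=A(3m/4,L^*)$. We split $\mathcal R$ into three cases.

(a) Some block has $\ell(B)=\ell_0$. By (7), this contributes at most $CSr^D$.

(b) Some block has $\ell(B)>L^*$. Then two points whose indices differ by at most $3m/4$ are within $16r_{L^*}\le16r/m$ of each other. This contributes at most $Cm^{2-D}A^*r^D$.

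(c) All blocks have $\ell_0<\ell(B)\le L^*$. Then each block $B$ has a *witness*, meaning a pair $k\in B$ and $k'\ne k$ with $\rho(Y_k,Y_{k'})<32r_{\ell(B)}$.

Start from the central block. Given the current block $B$ and a witness, let $B'$ be the left neighbour of $B$ if $k'>k$, and the right neighbour otherwise. Thus $B'$ lies outside the interval between $k$ and $k'$. If $\ell(B')\le\ell(B)$, stop. Otherwise move to $B'$ and repeat. The level increases at each move, so we stop before running out of blocks.

On stopping we have found a level $\ell\in(\ell_0,L^*]$, an $\ell$-isolated block, and a pair of indices lying to one side of it. The two indices differ by at most $3m/4$, and the corresponding points are within $32r_\ell$. Apply (7) and sum over the level, the block and the pair. Case (c) contributes at most
$$CS^2m^2\max_{\ell\le L^*}(r_\ell/\sigma_\ell)^D\,b^{-D/2}A^*r^D\le CS^{2+7D/2}\,m^{2-D/2}A^*r^D .$$

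Since $D>4$, we can choose $p$ so that, for large $S$, cases (b) and (c) together contribute at most $\frac12A^*r^D$. Including the loops shorter than $S^p$, we obtain for all $m\le n$
$$A(m,L)\le A(S^p,S)+CS+\tfrac12A\big(3m/4,\ L+\lceil\log_2n\rceil\big).\tag{9}$$

*Step 4: conclusion.* Iterate (9) from $m=n$ until the first argument is below $S^p$. This takes at most $3\log_2(2n)$ iterations. So $S=L+\lceil C\log^2(2n)\rceil$ bounds every level that occurs. By (8),
$$A(n,L)\le3A(S^p,S)+CS\le\exp(C\log^2S).$$
Take the least $L$ with $r_L\le r$. Then the right side is at most $C_\delta(n/r)^\delta$. ∎

## D Proof of Proposition 4

We may assume $\beta>0$ and $T+\gamma\le\gamma^{\beta/2}$, since otherwise the bound is trivial. Fix a small $\delta>0$, and choose a level $\ell$ with $r_\ell\asymp\gamma^{-1/2+\delta}$. Then $\sigma_\ell^2\gamma\ge c\gamma^\delta$.

The covariance to be bounded is
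$$\Delta=\iint\Phi(z)\big[\Psi(\psi_{T+\gamma}z)-\Psi(\psi_{T+\gamma}z')\big]\,\nu_s({\rm d}z)\,\nu_s({\rm d}z').$$
Hence $|\Delta|^2$ is an integral over four independent seeds. Represent each seed by (3) and integrate over the four variables $u$. This gives
$$|\Delta|^2=\int\Xi\,{\rm d}\lambda^{\otimes4},$$
where $\Xi$ is a function of the first $n\le C(T+\gamma)$ steps of four orbits of $F$. It is bounded by $4(R_+/\bar R)^4$. Because $\bar R$ does not depend on the active parameters, $\Xi$ depends on them only through these steps.

Let $B$ consist of all $4n$ steps. Two endpoints on the same orbit are within $16r_\ell$ with probability at most $C(n/r_\ell)^\delta r_\ell^D$, by Proposition 11 and stationarity. Given the parameters, two endpoints on different orbits are independent with law $\lambda$. They are therefore that close with probability at most $Cr_\ell^D$. Since $D/2=d-1>\beta$, for small enough $\delta$ we get
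$$\mathbb P(B\text{ is not }\ell\text{-isolated})\le Cn^{2+\delta}r_\ell^{D-\delta}\le C(T+\gamma)^2\gamma^{-\beta}.$$

By Lemma 10, up to an error of this order we may compute $\mathbb E|\Delta|^2$ with level $\ell$ refreshed at every step. Given the other levels, the four trajectories then become independent stationary copies of the Markov process $X$. The expression becomes $|\tilde\Delta|^2$, where $\tilde\Delta$ is the covariance of $\Phi$ evaluated on $[0,T]$ and $\Psi$ evaluated on $[T+\gamma,2T+\gamma]$, along one copy.

By the Markov property and Lemma 9,
$$|\tilde\Delta|\le Ce^{-c\sigma_\ell^2\gamma}\le Ce^{-c\gamma^\delta},$$
uniformly in the frozen parameters. This decays faster than any power of $\gamma$, which proves the proposition. ∎
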